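# On the Statistical Cost of Stable Encoders in Bidirectional GANs for Low Intrinsic Data Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidirectional GANs (BiGANs) are usually run with a latent dimension $\ell$ well above the intrinsic dimension $s$ of the data. The best known guarantee is of order $n^{-1/(s+\ell)}$ in the Wasserstein-1 distance, and it needs the support of the data to be homeomorphic to the latent cube. We drop this assumption and determine, for $\ell\ge s$, the minimax rate as a function of the stability required of the encoder. The answer is sharp up to logarithms for every concave modulus of continuity. For $\alpha$-Hölder encoders and data on a manifold or regular fractal of dimension $2<s<\ell$, it is exactly
$$n^{-1/s}\ \vee\ n^{-\frac12+\frac{\alpha(\ell-2)}{2s}},\qquad \alpha\le s/\ell .$$
Up to $\alpha=(s-2)/(\ell-2)$, the encoder and the latent dimension therefore cost nothing, and BiGANs can be learned as fast as GANs. The rate then degrades, reaching $n^{-1/\ell}$ at $\alpha=s/\ell$. Beyond that exponent no estimator is consistent. The optimal population error can be polynomially smaller than the smallest possible value of the empirical BiGAN objective.

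## 1 Introduction

A BiGAN (Donahue et al., 2017; Dumoulin et al., 2017) learns a decoder $D$ and an encoder $E$ by matching the law of $(X,E(X))$ to that of $(D(Z),Z)$. Here $X$ is a data point and $Z$ is drawn from an $\ell$-dimensional prior. In applications $\ell$ exceeds the intrinsic dimension. For example, Donahue and Simonyan (2019) use 120 latent coordinates on ImageNet, whose intrinsic dimension Pope et al. (2021) estimate at 26 to 43.

A deterministic encoder must then crumple a low-dimensional set until it fills the latent space, as Rubenstein et al. (2018) observed for autoencoders. If no regularity is required, it can do so by returning noise extracted from its input (Arora, Risteski and Zhang, 2018). The natural statistical question is therefore how many samples are needed to learn a BiGAN whose encoder has a prescribed stability.

For GANs, rates governed by the intrinsic dimension are well established. Huang et al. (2022) used the Minkowski dimension, and Chakraborty and Bartlett (2024a) obtained $n^{-1/s}$ for any $s$ above the Wasserstein dimension of Weed and Bach (2019). For BiGANs, Liu et al. (2021) gave the bound $\tilde O(n^{-1/(d+\ell)})$ in ambient dimension $d$. Chakraborty and Bartlett (2024a) improved it to $\tilde O(n^{-1/(s+\ell)})$ when an exact, sufficiently smooth encoder–decoder pair exists. They showed that this hypothesis forces the two supports to be homeomorphic, and asked whether it can be removed.

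None of the BiGAN bounds is faster than $n^{-1/\ell}$, and the same term appears for Wasserstein autoencoders (Chakraborty and Bartlett, 2024b). This barrier is built into the method. An encoded sample has only $n$ atoms, so the empirical objective is always $\gtrsim n^{-1/\ell}$, and bounding the risk by the training loss cannot give more. It has remained unclear whether $\ell$ belongs in the rate at all.

**Contributions.**

- We determine the minimax BiGAN risk for every concave modulus of stability and every Hölder loss of order $\beta<s/2$, up to logarithms (Theorem 2). No true encoder or decoder is assumed.
- For Hölder moduli the rate is exact up to constants and has three phases (Corollary 3). In the first phase its exponent does not depend on $\ell$.
- The optimal decoder approximately inverts the encoder on fresh data, even when the code is perturbed adversarially.
- The rates persist for encoders that are Hölder or Lipschitz in the usual worst-case sense, in the ranges stated in Theorem 4.
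- The lower bounds hold near every regular distribution and use only the marginals of the joint law (Theorem 10). They therefore apply to any method that matches codes to a uniform prior.

**Organization.** Section 2 sets up the problem, and Section 3 describes the two notions of dimension that enter. Section 4 states the main results and constructs the estimator. Section 5 gives the lower bounds, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Background

**Notations.** We write $\|\cdot\|$ for the $\ell_\infty$-norm, $B(x,r)$ for the closed ball, and $T_\sharp\mu$ for a push-forward. For $\beta>0$ let $k=\lceil\beta\rceil-1$. The class $\mathscr H^\beta$ consists of the functions whose derivatives of order at most $k$ are bounded by 1 and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant 1. Put
$$\|P-Q\|_\beta=\sup_{\psi\in\mathscr H^\beta}\int\psi\,d(P-Q).$$
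On a cube, $\|\cdot\|_1$ is equivalent to the Wasserstein-1 distance. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $d,\ell,\beta$ and on the parameters $s,t,A,\alpha$ below. They never depend on $n$, $\mu$ or the modulus.

### 2.1 Bidirectional GANs

Let $X_1,\dots,X_n$ be i.i.d. from $\mu$ on $[0,1]^d$, and let $\nu$ be uniform on $[0,1]^\ell$. For $E:[0,1]^d\to[0,1]^\ell$ and $D:[0,1]^\ell\to[0,1]^d$, let $(\mu,E_\sharp\mu)$ and $(D_\sharp\nu,\nu)$ be the laws of $(X,E(X))$ and $(D(Z),Z)$. We use the risk of Chakraborty and Bartlett (2024a),
$$\mathfrak R_\mu(D,E)=\|(\mu,E_\sharp\mu)-(D_\sharp\nu,\nu)\|_\beta .$$
An estimator $(\hat D,\hat E)$ is computed from the sample and an independent random seed. Once computed, both maps are deterministic.

### 2.2 Stable Encoders

We measure stability by the average effect of an adversarial perturbation of size $h$:
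$$\operatorname{osc}_\mu(E,h)=\int\sup_{y\in B(x,h)\cap[0,1]^d}\|E(y)-E(x)\|\,d\mu(x).$$

**Definition 1.** Given a class $\mathbb M$ of distributions, an estimator is *$\omega$-stable* if $\mathbb E\operatorname{osc}_\mu(\hat E,h)\le\omega(h)$ for all $\mu\in\mathbb M$ and $h\in(0,1]$. The minimax risk is
$$\mathfrak M_n(\omega)=\inf_{\omega\text{-stable}}\ \sup_{\mu\in\mathbb M}\mathbb E\,\mathfrak R_\mu(\hat D,\hat E).$$
A *modulus* is a continuous, strictly increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)\ge1$.

## 3 Intrinsic Dimension of the Data Distribution

Let $\mathscr N_\epsilon(\mu,\tau)$ be the least number of $\epsilon$-balls that cover mass $1-\tau$. Suppose $s$ exceeds the upper Wasserstein dimension $d^*_\beta(\mu)$ of Weed and Bach (2019). Then $\mathscr N_\epsilon(\mu,\epsilon^{s\beta/(s-2\beta)})=O(\epsilon^{-s})$. This limits how spread out $\mu$ is, and it governs generation.

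Encoding needs a bound in the other direction. If an $\alpha$-Hölder map with $\alpha\le1$ pushes $\mu$ to $\nu$, comparing volumes gives $\mu(B(x,r))=O(r^{\alpha\ell})$. We therefore also use a Frostman exponent $t$, for which $\mu(B(x,r))=O(r^t)$. The two dimensions act in opposite ways: a small $s$ helps the decoder, and a small $t$ hurts the encoder.

## 4 Theoretical Analyses

### 4.1 Assumptions

Fix $1<t\le s\le d\wedge\ell$ with $s>2\beta$, and a sufficiently large constant $A$. Let $\mathbb M$ be the class of distributions on $[0,1]^d$ satisfying the following.

**A1.** $\mathscr N_\epsilon(\mu,\epsilon^{s\beta/(s-2\beta)})\le A\epsilon^{-s}$ for all $\epsilon\in(0,1]$.

**A2.** $\mu(B(x,r))\le Ar^t$ for all $x$ and $r>0$.

The support is unknown and may have any topology. For $j,k\ge0$, apply A1 with $\epsilon=2^{-j}\wedge2^{-k(s-2\beta)/s}$. It follows that any grid of cubes of side $2^{-j}$ contains a family $\mathcal G_{j,k}$ with
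$$|\mathcal G_{j,k}|\lesssim2^{js}+2^{k(s-2\beta)},\qquad \mu\big(\textstyle\bigcup\mathcal G_{j,k}\big)\ge1-2^{-k\beta}.\tag{1}$$

### 4.2 Main Results

For a modulus $\omega$, let $a_\omega=\sup\{a\in(0,1]:\omega^{-1}(a)^t>a^\ell\}$, with $\sup\emptyset=0$. Define
$$\Phi_n(\omega)=n^{-\beta/s}+a_\omega^\beta+\sup_{a_\omega<a\le1}\frac{a^{\beta-\ell/2}}{\sqrt{n+\omega^{-1}(a)^{-t}}}.$$

**Theorem 2 (Minimax rate for BiGANs).** There are constants $c,C>0$ such that the following hold for every modulus $\omega$ and every $n\ge2$.

(a) $\mathfrak M_n(c\,\omega)\ge c\,\Phi_n(\omega)$.

(b) There is a $(C\log n)\,\omega$-stable estimator such that, for all $\mu\in\mathbb M$ and $r\in(0,1]$,
$$\mathbb E\,\mathfrak R_\mu(\hat D,\hat E)\le C\,\Phi_n(\omega)(\log n)^{3/2},$$
$$\mathbb E\int\sup_{\|z-\hat E(x)\|\le r}\|x-\hat D(z)\|^\beta d\mu(x)\le C\Big(\Phi_n(\omega)+r^{\beta\wedge1}\log\frac er\Big).\tag{2}$$

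In the *Hölder case*, where $\omega(h)=h^\alpha$ with $\alpha\le t/\ell$ and $\alpha<1$, part (b) holds without the factors of $\log n$.

The first term of $\Phi_n$ is the cost of generation. The second comes from the scale below which a stable encoder cannot fill the cube. The third is the statistical cost of the encoder. The data may split into $n+\omega^{-1}(a)^{-t}$ clumps of unknown mass, and stability sends each clump into one latent cube of side about $a$. Within a cube, the unknown masses average out only at the square-root rate.

**Corollary 3 (Three phases).** Fix $\alpha\in(0,1)$ and a sufficiently large constant $L$. Let $\alpha^\star=\frac ts\cdot\frac{s-2\beta}{\ell-2\beta}$. Then, with constants depending also on $L$,
$$\mathfrak M_n(Lh^\alpha)\asymp\begin{cases}n^{-\beta/s},&\alpha\le\alpha^\star,\\[2pt] n^{-\frac12+\frac{\alpha(\ell-2\beta)}{2t}},&\alpha^\star\le\alpha\le t/\ell,\\[2pt] 1,&\alpha>t/\ell.\end{cases}$$

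*Proof.* Apply part (b) with $\omega=h^\alpha$ and part (a) with $\omega=(L/c)h^\alpha$. If $\alpha\le t/\ell$, then $a_\omega=0$, and the supremum is attained up to constants at $a=n^{-\alpha/t}$. Otherwise $a_\omega$ is a positive constant. ∎

The lower bounds apply in particular to encoders with a worst-case modulus. The next result gives matching upper bounds for such encoders.

**Theorem 4 (Worst-case stability).**

(a) Let $t=s<\ell$, $\beta\le1$ and $0<\alpha\le s/\ell$. The rate in Corollary 3 is attained by an estimator that always satisfies $\|\hat E(x)-\hat E(y)\|\le C\|x-y\|^\alpha$ for all $x,y$.

(b) Let $\beta=1$, $\ell\ge2t+2$ and $L\ge1$, where $L$ may depend on $n$. The minimax risk over estimators with $L$-Lipschitz encoders is of order $n^{-1/s}+L^{-t/(\ell-t)}$, up to a factor $(\log n)^2$.

**Comparison of Rates with Recent Literature.** Take $\beta=1$, $s=t=40$ and $\ell=120$. The rate $n^{-1/(s+\ell)}$ corresponds to $\epsilon^{-160}$ samples for accuracy $\epsilon$. Corollary 3 shows that the true requirement is $\epsilon^{-40}$ for every $\alpha\le0.32$, and $\epsilon^{-120}$ at $\alpha=1/3$. For larger $\alpha$, no sample size achieves a small $\epsilon$.

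**Inference for Data Supported on a Manifold.** A bounded density on a compact $s$-dimensional differentiable manifold satisfies A1 and A2 with $t=s$. So does a bounded density on any Ahlfors $s$-regular set. By Theorem 10, the rates cannot be improved even if this set is known.

**Network Realization.** The maps in Theorem 2(b) can be made continuous and piecewise linear, hence ReLU networks (Arora, Basu et al., 2018). Interpolate them on simplicial grids of mesh $\eta$. For $h\ge\eta$, the new encoder has oscillation $\lesssim\operatorname{osc}_\mu(\hat E,2h)$. For $h<\eta$ the bound is $(h/\eta)\operatorname{osc}_\mu(\hat E,2\eta)$. By concavity, stability is preserved up to a constant, and the change in risk vanishes as $\eta\to0$. We do not optimize the network sizes.

### 4.3 Proof of the Main Results

We now prove Theorem 2(b). Part (a) is proved in Section 5, and Theorem 4 in Appendix C.

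#### 4.3.1 The Estimator

The code interleaves two kinds of binary digits. *Rank digits* give the position of $x$ among the training points along a space-filling order on a randomly shifted grid (cf. Arora, 1998). They carry information, but they are only as uniform as the sample permits. *Hash digits* are extracted from details of $x$ too fine for the sample to resolve, as in the leftover hash lemma (Impagliazzo et al., 1989). Their uniformity needs no data, but they make the encoder less stable. The main point is how many digits of each kind to use at each scale.

**Digit budget.** Write $\Phi=\Phi_n(\omega)$. If $\Phi\ge2^{-\beta}$, constant maps suffice. Otherwise let $J\ge1$ be the largest integer with $2^{-J\beta}>\Phi$. Then
$$2^{-J\beta}\asymp\Phi,\qquad2^{-J}>a_\omega,\qquad2^{Js}<n.$$
For $1\le j\le J$, let $h_j$ be the largest power of two not exceeding $\omega^{-1}(2^{-j})$. Let $N=2^b$ be the largest power of two not exceeding $n\wedge h_J^{-t}$. We use only $X_1,\dots,X_N$. Put $u_0=0$ and
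$$u_j=\big\lfloor j\ell+\log_2(1\wedge Nh_j^t)\big\rfloor,\qquad\kappa_j=\lfloor js\rfloor\vee\max_{i\le j}u_i,\qquad\eta_j=j\ell-\kappa_j .$$
The first $j$ levels of the code will hold $\kappa_j$ rank digits and $\eta_j$ hash digits.

**Lemma 5.**

(a) We have $h_j^t\le2^{-j\ell}$, $N\ge2^{Js-1}$, $0\le\kappa_j-\kappa_{j-1}\le\ell$ and $\kappa_J\le b$.

(b) The set $H=\{j:Nh_j^t\le1\}$ is a nonempty interval $\{j_0,\dots,J\}$, and $\eta_j=0$ for $j<j_0$. Moreover $\Lambda:=1+N\sum_{j\in H}2^{\eta_j}h_j^t\lesssim J$.

(c) $\sum_{j=0}^J2^{-j\beta}\sqrt{2^{\kappa_j}/N}\lesssim J\Phi$.

In the Hölder case, the factors $J$ in (b) and (c) can be dropped.

**Rank code.** Draw $\tau$ uniformly from $[0,1)^d$. A *data cube* is a dyadic cube translated by $-\tau$. Order points lexicographically by the interleaved binary digits of $x+\tau$, and write $\prec$ for this order. Every data cube is then an order interval. Draw $\sigma$ uniformly from $\{0,\dots,N-1\}$ and set
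$$R(x)=\#\{i\le N:X_i\prec x\}\wedge(N-1),\qquad \mathsf c(x)=R(x)+\sigma\bmod N.$$
We read $\mathsf c(x)$ as $b$ binary digits, most significant first. Almost surely, each code belongs to exactly one sample point.

**Encoder.** The level-$j$ digits of $z\in[0,1]^\ell$ are the $j$-th binary digits of its $\ell$ coordinates. Define $\hat E(x)$ as follows, with all random bits fair and independent.

- At level $j\le J$, a fixed set of $\kappa_j-\kappa_{j-1}$ positions holds the next digits of $\mathsf c(x)$.
- The other positions at level $j$ hold random bits attached to the data cube of side $h_j$ containing $x$.
- All digits beyond level $J$ are random bits attached to the data cube of side $h_J$ containing $x$.

**Decoder.** Given $z$, read $\kappa_J$ digits from the rank positions. Read another $b-\kappa_J$ digits from fixed positions beyond level $\lceil(\beta\vee1)J\rceil$. Let $\hat D(z)$ be the sample point with this code.

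#### 4.3.2 Error Decomposition

Let $K_{\mathsf c}$ be $\nu$ conditioned on the rank positions showing the first $\kappa_J$ digits of $\mathsf c$. Define
$$P=(\mu,\hat E_\sharp\mu),\qquad\bar P=\int\delta_x\otimes K_{\mathsf c(x)}\,d\mu(x),\qquad\hat P=\frac1N\sum_{i\le N}\delta_{X_i}\otimes K_{\mathsf c(X_i)}.$$
Thus $\bar P$ is the average of $P$ over the hash digits. The law $(\hat D_\sharp\nu,\nu)$ is obtained from $\hat P$ by changing only digits beyond level $(\beta\vee1)J$. Hence
$$\mathfrak R_\mu(\hat D,\hat E)\lesssim\|P-\bar P\|_\beta+\|\bar P-\hat P\|_\beta+2^{-J\beta}.\tag{3}$$

We use a standard multiscale bound (Dudley, 1969; Weed and Bach, 2019; Chakraborty and Bartlett, 2024a). Let $\mathcal S_j$ be nested partitions into cubes of side $2^{-j}$. For $S\in\mathcal S_j$ with lower corner $w_S$ and a multi-index $\gamma$, let $q_{S,\gamma}(w)=\mathbf 1_S(w)\,(2^j(w-w_S))^\gamma$. Put
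$$\Delta_j(P,Q)=\sum_{|\gamma|<\beta}\sum_{S\in\mathcal S_j}\Big|\int q_{S,\gamma}\,d(P-Q)\Big|.$$

**Lemma 6.** For probability measures $P$ and $Q$,
$$\|P-Q\|_\beta\lesssim2^{-J\beta}+\sum_{j=0}^J2^{-j\beta}\Delta_j(P,Q).$$

We take $\mathcal S_j$ to consist of products of data cubes and dyadic latent cubes.

#### 4.3.3 Sampling and Hashing Errors

Data cubes and level sets of the rank code are intervals of the same order. Their numbers therefore add instead of multiplying, which removes the exponent $s+\ell$.

**Lemma 7.** For $0\le j\le J$, let $M_j=2^{\kappa_j}+2^{J(s-2\beta)}$. Then
$$\mathbb E\Delta_j(\bar P,\hat P)\lesssim2^{-J\beta}+\sqrt{M_j/N},\qquad\mathbb E\Delta_j(P,\bar P)\lesssim2^{-J\beta}+\sqrt{\Lambda M_j/N}.$$

Since $N\ge2^{Js-1}$, we have $\sqrt{2^{J(s-2\beta)}/N}\lesssim2^{-J\beta}$. Combining (3) with Lemmas 5–7 gives $\mathbb E\mathfrak R_\mu\lesssim J^{3/2}\Phi$ in general, and $\mathbb E\mathfrak R_\mu\lesssim\Phi$ in the Hölder case. As $J\lesssim\log n$, this is the risk bound.

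#### 4.3.4 Stability and Reconstruction

**Lemma 8.** Count the digits beyond level $J$ as part of level $J$. For every $x$, $h$ and $j\le J$, the level-$j$ digits of $\hat E$ are nonconstant on $B(x,h)\cap[0,1]^d$ with probability $\lesssim h/h_j$.

Concavity gives $\omega(h_j)\ge2^{-j-1}$ and $\omega(h_j)(1\wedge h/h_j)\le\omega(h)$. Therefore
$$\mathbb E\operatorname{osc}_\mu(\hat E,h)\lesssim\sum_{j=1}^J2^{-j}\Big(1\wedge\frac h{h_j}\Big)\le2J\,\omega(h).$$
In the Hölder case $h_j\asymp2^{-j/\alpha}$ with $\alpha<1$, so the sum is $\lesssim h^\alpha$. The following lemma completes the proof of Theorem 2(b).

**Lemma 9.** The pair $(\hat D,\hat E)$ satisfies (2).

## 5 Minimax Lower Bounds

Call $\mu_0$ *$u$-regular* if $\mu_0(B(x,r))\asymp r^u$ for $x$ in its support and $r\le1$. Let $\mathcal U(\mu_0)$ be the set of distributions with $\frac13\le d\mu/d\mu_0\le3$.

**Theorem 10.** Let $\mu_0$ be $u$-regular. The following hold for every estimator, with suprema over $\mathcal U(\mu_0)$ and constants depending also on $\mu_0$.

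(a) $\sup_\mu\mathbb E\|\hat D_\sharp\nu-\mu\|_\beta\gtrsim n^{-\beta/u}$.

(b) There is $c>0$ with the following property. If $a,h\in(0,1]$ and $\sup_\mu\mathbb E\operatorname{osc}_\mu(\hat E,h)\le ca$, then
$$\sup_\mu\mathbb E\|\hat E_\sharp\mu-\nu\|_\beta\gtrsim\begin{cases}a^{\beta-\ell/2}(n+h^{-u})^{-1/2},&h^u\le a^\ell,\\ a^\beta,&h^u>a^\ell.\end{cases}$$

Part (a) is a local form of known bounds (Singh and Póczos, 2018; Chakraborty and Bartlett, 2024a). Part (b) is the obstruction that comes from the encoder.

*Proof of Theorem 2(a).* Products of Cantor measures, or Lebesgue measure, give $u$-regular distributions for every $u\in(0,d]$. For $u\in\{t,s\}$ and $A$ large, $\mathcal U(\mu_0)\subseteq\mathbb M$. The risk $\mathfrak R_\mu$ dominates the distance between either pair of marginals. Apply Theorem 10(a) with $u=s$. Then apply Theorem 10(b) with $u=t$ and $h=\omega^{-1}(a)$, for each $a\in(0,1]$. Together these give the three terms of $\Phi_n(\omega)$. ∎

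## 6 Discussions and Conclusion

An oversized latent space does not by itself slow down the learning of a BiGAN. Its cost is set by the stability required of the encoder. For Hölder encoders this cost vanishes up to $\alpha^\star$, and it rises quickly between $\alpha^\star$ and $t/\ell$.

Our estimators are explicit constructions that use $s$ and $t$. We make no claim about arbitrary minimizers of the empirical objective or about gradient-based training. Like the interpolating generators of Chakraborty and Bartlett (2024a), the decoder of Section 4.3 returns training points, and the constants may be exponential in $d$ and $\ell$. We have not treated $\ell<s$. Whether Theorem 2(b) holds with worst-case stability for every modulus remains open.

## Appendix A. Proofs from Section 4.3

### A.1 Proof of Lemma 5

(a) Since $2^{-j}>a_\omega$, we have $h_j^t\le2^{-j\ell}$, and so $u_j\le b$. Since $s\le\ell$ and $2^{Js}<n$, we also have $2^{Js}\le n\wedge h_J^{-t}$. Hence $b\ge\lfloor Js\rfloor$. As $h_j$ decreases, $u_j\le u_{j-1}+\ell$. The sequence $\lfloor js\rfloor$ also has increments at most $\ell$.

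(b) The choice of $N$ gives $J\in H$. For $j<j_0$ we have $u_j=j\ell$, so $\eta_j=0$. For $j\in H$, the inequality $\kappa_j\ge u_j$ gives $2^{\eta_j}\le2/(Nh_j^t)$. Thus $\Lambda\le1+2|H|$.

(c) Let $\phi_i=2^{i(\ell/2-\beta)}(N^{-1}\wedge h_i^t)^{1/2}$. Then
$$2^{-j\beta}\sqrt{2^{\kappa_j}/N}\le2^{j(s/2-\beta)}N^{-1/2}+\sum_{1\le i\le j}2^{-(j-i)\beta}\phi_i .$$
Since $s>2\beta$, the sum over $j$ is $\lesssim2^{-J\beta}+\sum_i\phi_i$. If $N>n/2$, then $\phi_i\lesssim\Phi$ by the definition of $\Phi$. Otherwise $N>h_J^{-t}/2\ge2^{J\ell-1}$, and $\phi_i\lesssim2^{-J\beta}$.

In the Hölder case, $\phi_i$ is comparable to the minimum of an increasing and a decreasing geometric sequence. Hence $\sum_i\phi_i\lesssim\max_i\phi_i$. It remains to bound $\Lambda$.

- If $\alpha<t/\ell$, use $\eta_j\le\ell(j-j_0+1)$ and $Nh_j^t\lesssim2^{-(j-j_0)t/\alpha}$ for $j\in H$. The resulting series converges.
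- If $\alpha=t/\ell$, then $\Phi\gtrsim n^{-\beta/\ell}$, so $N\gtrsim2^{J\ell}$. Since $h_j^t\asymp2^{-j\ell}$, this gives $|H|\lesssim1$. ∎

### A.2 Proof of Lemma 6

For $\psi\in\mathscr H^\beta$, let $\psi_j$ agree on each $S\in\mathcal S_j$ with the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $w_S$. Put $\psi_{-1}=0$. Then $|\psi-\psi_j|\lesssim2^{-j\beta}$. On $S$, the difference $\psi_j-\psi_{j-1}$ is a polynomial of size $\lesssim2^{-j\beta}$. By equivalence of norms, its coefficients in the basis $q_{S,\gamma}$ obey the same bound. Sum over $j\le J$. ∎

### A.3 Proof of Lemma 7

Condition on $\tau$ and $\sigma$, fix $\gamma$, and take $\mathcal G=\mathcal G_{j,J}$ from (1). Data cubes outside $\mathcal G$ contribute $\lesssim2^{-J\beta}$ to both expectations.

A *block* is a nonempty set
$$B=Q\cap\{x:\text{the first }\kappa_j\text{ digits of }\mathsf c(x)\text{ form the word }w\},\qquad Q\in\mathcal G.$$
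Along the order, the word changes at most $2^{\kappa_j}$ times. So there are at most $|\mathcal G|+2^{\kappa_j}\lesssim M_j$ blocks.

A block and a hash word $e\in\{0,1\}^{\eta_j}$ determine a cube $S(B,e)\in\mathcal S_j$. These are the only cubes over $\mathcal G$ charged by $P$, $\bar P$ or $\hat P$.

**Sampling error.** The code depends on the sample, which we handle by a martingale argument. Let $F(x)=\mu\{y:y\prec x\}$. Since $\mu$ has no atoms, $F_\sharp\mu$ is uniform on $[0,1]$, and $F$ has a measurable almost everywhere inverse $\chi$. Up to null sets, each data cube corresponds to a fixed interval $(v_1,v_2]$.

Let $U_i=F(X_i)$ and $\mathsf N(v)=\#\{i\le N:U_i\le v\}$. This counting process has intensity $\lambda(v)=(N-\mathsf N(v-))/(1-v)$. For bounded predictable $g$, the isometry for counting-process martingales (Andersen et al., 1993, Chapter II) gives
$$\mathbb E\Big(\int g\,(d\mathsf N-\lambda\,dv)\Big)^2=\mathbb E\int g^2\,d\mathsf N.\tag{4}$$

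For almost every $v$, and for $v=U_i$, the code of $\chi(v)$ is
$$\mathsf c_v=(\mathsf N(v-)\wedge(N-1))+\sigma\bmod N .$$
The current pair $(Q,w)$ is therefore a left-continuous adapted process. Number the blocks in order of first visit. While the process is in the $m$-th block $B_m$, set
$$g_{m,e}(v)=\int q_{S(B_m,e),\gamma}(\chi(v),z)\,dK_{\mathsf c_v}(z),$$
and set $g_{m,e}(v)=0$ otherwise. This function is predictable and bounded by $2^{-\eta_j}$. Moreover
$$\int q_{S(B_m,e),\gamma}\,d(\hat P-\bar P)=\frac1N\int g_{m,e}\,(d\mathsf N-\lambda\,dv)+\int g_{m,e}\Big(\frac\lambda N-1\Big)dv .$$

Let $p_m$ be the expected fraction of the sample in $B_m$, so that $\sum_mp_m\le1$. By (4), the first term has mean absolute value at most $2^{-\eta_j}\sqrt{p_m/N}$. Summing over $e$ and $m$ gives $\lesssim\sqrt{M_j/N}$.

For the second terms, note that $\sum_{m,e}|g_{m,e}|\le1$ and that $N-\mathsf N(v-)$ is binomial. Their total contribution is at most
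$$\int_0^1\mathbb E\Big|\frac{\lambda(v)}N-1\Big|\,dv\le\int_0^1\frac{dv}{\sqrt{N(1-v)}}=\frac2{\sqrt N}.$$

**Hashing error.** Condition also on the sample. Fix a block $B$, and let $Y_e(x)=q_{S(B,e),\gamma}(x,\hat E(x))$ for $x\in B$. If $x$ and $y$ lie in different cubes of side $h_{j_0}$, their hash digits are independent.

Otherwise let $i\in H$ be the largest index for which they share a cube of side $h_i$. Their hash words up to level $j$ agree with probability at most $2^{\eta_i-\eta_j}$. Also $\mathbb E|Y_e(x)|\le2^{-\eta_j}$. Thus
$$\sum_e|\operatorname{Cov}(Y_e(x),Y_e(y))|\le2\cdot2^{\eta_i-\eta_j}.$$
Integrating with A2 gives
$$\sum_e\operatorname{Var}\Big(\int_BY_e\,d\mu\Big)\lesssim\mu(B)\,2^{-\eta_j}\sum_{i\in H}2^{\eta_i}h_i^t\le\mu(B)\,2^{-\eta_j}\Lambda/N.$$
Apply Cauchy–Schwarz over the $2^{\eta_j}$ words, and then over the blocks. The total is $\lesssim\sqrt{\Lambda M_j/N}$. ∎

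### A.4 Proof of Lemma 8

Let $Q^*$ be the smallest data cube containing $B(x,h)\cap[0,1]^d$, and let $r^*$ be its side. The random shift gives $\mathbb P(r^*>r)\lesssim h/r$ for all $r>0$. Taking $r=h_j$ settles the hash digits.

A unit increase in rank changes the first $\kappa_j$ code digits with probability at most $2^{\kappa_j}/N$ over $\sigma$. Given $\tau$, the expected number of increases within $Q^*$ is at most $N\mu(Q^*)$. Put $\rho=2^{-j\ell/t}\ge h_j$. By A2, the rank digits vary with probability at most
$$\mathbb E\big[1\wedge2^{j\ell}\mu(Q^*)\big]\lesssim\mathbb E\big[1\wedge(r^*/\rho)^t\big]\lesssim\int_0^\rho\frac{r^{t-1}}{\rho^t}\,\frac hr\,dr\lesssim\frac h\rho.$$
The last step uses $t>1$. ∎

### A.5 Proof of Lemma 9

Fix $j\le J$ and let $m=N2^{-\kappa_j}\ge1$. Let $V_j(x)$ be the maximum of $\|x-X_k\|^\beta$ over the sample points whose rank is within cyclic distance $m$ of $R(x)$.

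Let $i\le j$, and consider the cube of side $2^{-i}$ containing $x$. If it has more than $m$ sample points on each side of $x$ in the order, then $V_j(x)\le2^{-i\beta}$. In any one cube, the points where this fails have expected mass at most
$$2\int_0^1\mathbb P(\mathrm{Bin}(N,v)\le m)\,dv=\frac{2(m+1)}{N+1}\lesssim2^{-js}.$$
Using the families $\mathcal G_{i,j}$ from (1), we obtain
$$\mathbb E\int V_j\,d\mu\lesssim2^{-j\beta}+\sum_{i=0}^j2^{-i\beta}\Big(2^{-j\beta}+\big(2^{is}+2^{j(s-2\beta)}\big)2^{-js}\Big)\lesssim2^{-j\beta}.$$

Now condition on $\tau$ and the sample. Then $V_j(x)$ is fixed, and $\hat E(x)$ has law $\nu$. Consider the last level $j\le J$ at which a single latent cube contains $B(\hat E(x),r)\cap[0,1]^\ell$. The supremum in (2) is at most $V_j(x)$. A given $j<J$ is this level with probability $\lesssim1\wedge2^jr$. So the left side of (2) is
$$\lesssim2^{-J\beta}+\sum_{j<J}2^{-j\beta}(1\wedge2^jr)\lesssim\Phi+r^{\beta\wedge1}\log(e/r).\qquad∎$$

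## Appendix B. Proof of Theorem 10

**The prior.** Take a maximal $r$-separated subset $x_1,\dots,x_M$ of the support, with Voronoi cells $A_1,\dots,A_M$ in the support. Then $M\asymp r^{-u}$, $\mu_0(A_i)\asymp1/M$ and $\operatorname{diam}A_i\le2r$. For independent fair signs $\varepsilon_i$, put
$$\bar\mu_\varepsilon=\sum_i(1+\varepsilon_i/2)\,\mu_0|_{A_i}.$$
Its total mass $Z_\varepsilon$ lies in $[\frac12,\frac32]$, and $\mu_\varepsilon=\bar\mu_\varepsilon/Z_\varepsilon$ belongs to $\mathcal U(\mu_0)$.

Let $\Pi$ be a Poisson process with intensity $2n\bar\mu_\varepsilon$. The event $\Omega=\{|\Pi|\ge n\}$ has probability at least $1/2$. On $\Omega$, give the estimator $n$ randomly chosen points of $\Pi$. Given $\varepsilon$ and $\Omega$, these are i.i.d. from $\mu_\varepsilon$. It therefore suffices to bound the expected loss on $\Omega$ from below.

Choose $r$ so small that $n\mu_0(A_i)\le1/24$ for all $i$. Each cell is then empty of points with probability at least $7/8$. Given $\Pi$ and all auxiliary randomness, the signs are independent. The sign of an empty cell takes each value with probability at least $1/3$. By symmetrization and Khintchine's inequality, for any $y$ and $b_i$ determined by the conditioning,
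$$\mathbb E\Big[\,\Big|y+\sum_ib_i\varepsilon_i\Big|\ \Big|\ \Pi\Big]\gtrsim\Big(\sum_{A_i\text{ empty}}b_i^2\Big)^{1/2}.\tag{5}$$

**Part (a).** Take $M$ of the order of a large constant times $n$. Let $\phi_i$ be a smooth bump with values in $[0,1]$, equal to 1 on $B(x_i,r/6)$ and supported in $B(x_i,r/3)$. With $\hat Q=\hat D_\sharp\nu$,
$$\|\hat Q-\mu_\varepsilon\|_\beta\gtrsim r^\beta\sum_i|\mu_\varepsilon(\phi_i)-\hat Q(\phi_i)|.$$
The quantity $Z_\varepsilon(\mu_\varepsilon(\phi_i)-\hat Q(\phi_i))$ is affine in $\varepsilon$. The coefficient of $\varepsilon_i$ is $\frac12(\mu_0(\phi_i)-\mu_0(A_i)\hat Q(\phi_i))$. Since $\sum_i\hat Q(\phi_i)\le1$, this is $\gtrsim1/M$ for all but $O(1)$ indices. By (5), the expected loss is $\gtrsim r^\beta\asymp n^{-\beta/u}$.

**Part (b), first case.** Take $2r\le h$ and $M\asymp n+h^{-u}$. Tile the latent space by cubes $C$ of side $a'=\theta a$, where $\theta\le1/10$ is a small constant.

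Call a cell *tight* if $\hat E$ maps $\mu_0$-almost all of it into the concentric enlargement $3C$ of some cube. Assign each tight cell to one such $C$. At every point of a cell that is not tight, the supremum in the definition of $\operatorname{osc}$ exceeds $a'$. So on $\Omega$ these cells have expected $\mu_0$-mass at most $3ca/a'$. This is at most $1/8$ if $c\le\theta/24$.

The cells that are both tight and empty therefore have expected mass at least $1/4$ on $\Omega$. Let $m_C$ count those assigned to $C$. Then
$$\mathbb E\Big[\mathbf 1_\Omega\sum_Cm_C\Big]\gtrsim M.\tag{6}$$

Let $\psi_C$ be a smooth bump with values in $[0,1]$, equal to 1 on $3C$ and supported in $5C$. Put $\Gamma_C=\mu_\varepsilon(\psi_C\circ\hat E)-\nu(\psi_C)$. The bumps have bounded overlap, so
$$\|\hat E_\sharp\mu_\varepsilon-\nu\|_\beta\gtrsim a^\beta\sum_C|\Gamma_C|.$$
Now $Z_\varepsilon\Gamma_C$ is affine in $\varepsilon$, and $\nu(\psi_C)\le(5a')^\ell\le1/2$. Each cell counted by $m_C$ therefore has coefficient at least $\mu_0(A_i)/4$. For some constant $c'>0$ we get
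$$\mathbb E\big[|\Gamma_C|\mid\Pi\big]\gtrsim\frac{\sqrt{m_C}}M,\qquad\Gamma_C\ge\frac{c'm_C}M-(5a')^\ell.$$
Use the second bound if $m_C\ge2M(5a')^\ell/c'$, and the first otherwise. Since $Ma^\ell\gtrsim1$, both give
$$\mathbb E\big[|\Gamma_C|\mid\Pi\big]\gtrsim\frac{m_C}M\,(Ma^\ell)^{-1/2}.$$
Sum over $C$ and apply (6).

**Part (b), second case.** Take $\mu=\mu_0$ and $2r=h$, with no prior or Poisson process. Let $m_C$ count all tight cells assigned to $C$, so that $\mathbb E\sum_Cm_C\gtrsim M$. Here $M\lesssim a^{-\ell}$, so $2M(5a')^\ell/c'\le1$ if $\theta$ is small. The second bound above then gives $\Gamma_C\gtrsim m_C/M$ whenever $m_C\ge1$. The expected loss is $\gtrsim a^\beta$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Lipschitz Encoders

The lower bound in (b) is Theorem 2(a) with $\omega=(L/c)h$, for which $a_\omega\asymp L^{-t/(\ell-t)}$.

For the upper bound, put $\epsilon=L^{-t/(\ell-t)}$ and $\omega(h)=(\epsilon^{-2}h^t)^{1/(\ell-2)}$. Then $a_\omega=\epsilon$ and $\Phi_n(\omega)\le n^{-1/s}+2\epsilon$. Take the estimator of Section 4.3, and extend $\hat E$ to $\mathbb R^d$ by projecting onto the cube. Write $\hat E=\sum_{j\le J}E_j$, where $E_j$ collects the level-$j$ digits in the sense of Lemma 8.

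Mollify $E_j$ at radius $CJ2^{-j}/L$. For $C$ large, the new encoder is $L$-Lipschitz, and it takes values in $[0,1]^\ell$. By Lemma 8, the expected change at any point is
$$\lesssim\frac JL\sum_{j\le J}\frac{4^{-j}}{h_j}\lesssim\frac{J^2}L\,\epsilon^{2-\ell/t}=J^2\epsilon.$$
Here we used $h_j^t\asymp\epsilon^22^{-j(\ell-2)}$, $2^{-J}>\epsilon$ and $\ell-2\ge2t$. The risk changes by at most the same order. ∎

### C.2 Two Lemmas on the Torus

For part (a) we work on $\mathbb T^\ell=\mathbb R^\ell/\mathbb Z^\ell$, whose uniform law we also call $\nu$. The coordinatewise map $\operatorname{fold}(z)=2\operatorname{dist}(z,\mathbb Z)$ is Lipschitz and sends this law to the uniform law on the cube.

Let $p=d+3$, and let $\Theta(z_1,\dots,z_p)=\sum_k\operatorname{fold}(z_k)$ for $z_k\in\mathbb R^\ell$. If its argument is uniform modulo 1, then $\Theta$ has a compactly supported $C^{d+1}$ density $\varphi$. Write $\varphi_a$ for the periodization of $a^{-\ell}\varphi(\cdot/a)$.

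Fix a Lipschitz cutoff $\zeta$, equal to 1 on $[-\frac12,\frac12]^d$ and supported in $[-1,1]^d$. With $\vartheta_v$ i.i.d. uniform on $[0,1]^{p\ell}$, define
$$U_h(x)=\sum_{v\in h\mathbb Z^d}\zeta\Big(\frac{x-v}h\Big)\vartheta_v .$$
This field is bounded and $O(1/h)$-Lipschitz. Each value is uniform modulo 1, and values at distance more than $2h$ are independent.

The first lemma uses the flow method of Moser (1965). We write $W_\infty$ for the $\infty$-Wasserstein distance.

**Lemma 11.** There is $c_1\in(0,1)$ with the following property. If $a>0$ and $W_\infty(P,\nu)\le c_1a$, then some 2-Lipschitz map $T:\mathbb T^\ell\to\mathbb T^\ell$ satisfies $T_\sharp(P*\varphi_a)=\nu$ and moves points by at most $a$.

*Proof.* Take $Y\sim P$ and $Y+V\sim\nu$ with $\|V\|\le c_1a$. For $u\in[0,1]$ set
$$p_u(z)=\mathbb E\varphi_a(z-Y-uV),\qquad w_u(z)=\mathbb E[V\varphi_a(z-Y-uV)].$$
Then $\partial_up_u+\operatorname{div}w_u=0$ and $p_1=1$. Since $Y+uV$ is within $c_1a$ of a uniform point,
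$$|p_u-1|\lesssim c_1,\qquad\|\nabla p_u\|\lesssim1/a,\qquad\|w_u\|\le c_1a\,p_u,\qquad\|\nabla w_u\|\lesssim c_1 .$$
For small $c_1$, the field $w_u/p_u$ is bounded by $a$ and is $O(c_1)$-Lipschitz. Take $T$ to be its time-one flow. ∎

The second lemma supplies the coarse part of the encoder. Related Hölder surjections were constructed by Shchepin (2010), Keleti, Máthé and Zindulka (2014), and Badger and Palmer (2026). We need a version that preserves measure.

**Lemma 12.** If $\tilde\mu$ satisfies A2 with $t=s<\ell$, there is an $(s/\ell)$-Hölder map $f:\mathbb R^d\to\mathbb T^\ell$, with constant $O(1)$, such that $f_\sharp\tilde\mu=\nu$.

*Proof.* Let $a_m=K^{-m}/c_1$ and $h_m=\varsigma a_m^{\ell/s}$, with $K$ large and $\varsigma$ small. Starting from a constant $f_0$, we construct maps with
$$\operatorname{Lip}(f_m)\le a_m/h_m,\qquad W_\infty((f_m)_\sharp\tilde\mu,\nu)\le c_1a_m,\qquad\|f_{m+1}-f_m\|\lesssim a_m .$$
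Their limit pushes $\tilde\mu$ to $\nu$. It varies by $O(a_m)$ over distances $h_m$, so it is $(s/\ell)$-Hölder.

Given $f_m$, write $a=a_m$ and $h=h_m$, and take $T$ from Lemma 11 for $(f_m)_\sharp\tilde\mu$. Consider the random map
$$f_{m+1}=T\circ\big(f_m+a\,\Theta(U_h)\big).$$
It is within $O(a)$ of $f_m$ and is $O(a/h)$-Lipschitz. As $a_{m+1}/h_{m+1}=K^{\ell/s-1}a/h$, the Lipschitz bound holds once $K$ is large. Fix such a $K$. The mean of $(f_{m+1})_\sharp\tilde\mu$ is exactly $\nu$, and it remains to find a good realization.

Call a *group* the preimage under $f_m$ of a cube from a tiling of side $\asymp c_1a$. Each group $G$ has $\tilde\mu(G)\lesssim a^\ell$. Also tile the torus by small cubes $C$, of side between $c_1a/(4K)$ and $c_1a/(2K)$. Put $\xi_{G,C}=\tilde\mu(G\cap f_{m+1}^{-1}C)$.

Each group can reach only $O(1)$ small cubes. By A2 and finite-range dependence, $\operatorname{Var}\xi_{G,C}\le A(2h)^s\,\mathbb E\xi_{G,C}$. Hence
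$$\mathbb E\sum_C|\xi_{G,C}-\mathbb E\xi_{G,C}|\lesssim\varsigma^{s/2}a^\ell.$$
Call $G$ *bad* if this sum exceeds $\varsigma^{s/4}a^\ell$. This has probability $O(\varsigma^{s/4})$.

Two groups depend on a common $\vartheta_v$ only if they come within $2h$ of each other. Their images under $f_m$ then come within $2a$. So each bad event shares variables with $O(1)$ others. The local lemma (Erdős and Lovász, 1975) states that events of probability at most $q$, each independent of all but $k\ge1$ of the others, can be avoided simultaneously if $4qk\le1$. For small $\varsigma$ we may thus fix a realization with no bad group.

For each $G$, the vector $(\xi_{G,C}-\mathbb E\xi_{G,C})_C$ sums to zero and is supported within $O(a)$ of $f_m(G)$. It is therefore the net inflow of a flow between adjacent small cubes in that region, with at most $\varsigma^{s/4}a^\ell$ on each edge. Each edge serves $O(1)$ groups. For small $\varsigma$, the total outflow from any cube $C$ is thus at most $\nu(C)$.

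Hence $\nu$ can be turned into $(f_{m+1})_\sharp\tilde\mu$ by moving mass only within or between adjacent small cubes. This gives $W_\infty\le c_1a/K$. ∎

### C.3 Hölder Encoders

We may assume $n$ is large. Put $\theta=s/\ell$, and choose powers of two $r_0\le\rho\le\delta$ with
$$r_0\asymp n^{-1/s},\qquad\delta\asymp r_0^\alpha,\qquad\rho\asymp\delta^{1/\theta}.$$
The target rate is $\Phi=r_0^\beta+\delta^\beta\sqrt{\rho^{-s}/n}$.

**Step 1: a pilot estimate.** Let $\|\cdot\|_{(r)}$ be the integral probability metric over functions with $|\partial^\gamma g|\le r^{-|\gamma|}$ for $|\gamma|\le d+1$. Let $\hat\mu_n$ be the empirical measure. The proof of Lemma 6, with monomials of degree at most $d$, gives for dyadic $r\le 1$
$$\|\hat\mu_n-\mu\|_{(r)}\lesssim\sum_{2^{-j}\le r}(2^{-j}/r)^{d+1}\Delta_j(\hat\mu_n,\mu).$$
Each integral over a cube $Q$ has variance at most $\mu(Q)/n$. By (1) with $2^{-k}=r_0$, we get $\mathbb E\Delta_j\lesssim r_0^\beta+\sqrt{2^{js}/n}$. Therefore
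$$\mathbb E\|\hat\mu_n-\mu\|_{(r)}\lesssim r_0^\beta+\sqrt{r^{-s}/n}.$$

Let $w(r)=r^{\theta\beta}$ for $r\ge\rho$, and $w(r)=r^\beta$ for $r<\rho$. Define $\mathcal D=\sum_rw(r)\|\cdot\|_{(r)}$, summing over dyadic $r\in[r_0,1]$. Since $s>2\beta$, we have $\mathbb E\mathcal D(\hat\mu_n-\mu)\lesssim\Phi$.

Let $\tilde\mu$ minimize $\mathcal D(\cdot-\hat\mu_n)$, to within $1/n$, over a countable dense subset of the distributions satisfying A2. Then $\mathbb E\mathcal D(\tilde\mu-\mu)\lesssim\Phi$.

**Step 2: the estimator.** Take $f$ from Lemma 12 for $\tilde\mu$, and mollify it at radius $\rho$ using local lifts. The result $f_\rho$ is $\theta$-Hölder, with $\|f_\rho-f\|\lesssim\delta$ and $\|\nabla^kf_\rho\|\lesssim\delta\rho^{-k}$ for $k\ge1$.

Let $a$ be a large constant multiple of $\delta$, and take $T$ from Lemma 11 for $(f_\rho)_\sharp\tilde\mu$. With $r_i=r_02^{-i/\alpha}$ and new independent fields $U_{r_i}$, define
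$$Y(x)=f_\rho(x)+a\,\Theta\Big(\sum_{i\ge0}2^{-i}U_{r_i}(x)\Big),\qquad\hat E=\operatorname{fold}\circ\,T\circ Y.$$
The series is $\alpha$-Hölder with constant $\lesssim r_0^{-\alpha}\asymp1/a$. Hence $\hat E$ is $\alpha$-Hölder with constant $O(1)$.

Given the sample, $Y(x)$ has a law $K_x$ with density $\varphi_a(\cdot-f_\rho(x))$. Write $\mu K=\int\delta_x\otimes K_x\,d\mu(x)$. Let $\pi$ be the image of $\tilde\mu K$ under $\mathrm{id}\times(\operatorname{fold}\circ\,T)$. Its second marginal is $\nu$.

To define $\hat D$, split each cube of a fine latent grid among the points of a fine data grid, in the proportions prescribed by $\pi$. Then $(\hat D_\sharp\nu,\nu)$ is within $1/n$ of $\pi$. Since $\operatorname{fold}\circ\,T$ is Lipschitz and $\beta\le1$,
$$\mathfrak R_\mu(\hat D,\hat E)\lesssim\|\mu K-\tilde\mu K\|_\beta+\|(\mu,Y_\sharp\mu)-\mu K\|_\beta+1/n .$$

**Step 3: the sampling error.** For $\psi\in\mathscr H^\beta$, the function $g(x)=\int\psi(x,z)\,dK_x(z)$ is $\theta\beta$-Hölder. For dyadic $r\in(\rho,1]$, let $g_r$ be its mollification at radius $r$. For $r\le\rho$, let $g_r(x)=\int\psi_r(x,z)\,dK_x(z)$, where $\psi_r$ is $\psi$ mollified in $x$ at radius $r$. Put $g_2=0$. We claim that
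$$\|\nabla^k(g_r-g_{2r})\|\lesssim w(r)\,r^{-k},\qquad0\le k\le d+1 .$$

- For $r>\rho$, this is the usual mollifier estimate.
- For $r<\rho$, use the Leibniz rule and $\|\nabla_x^k\varphi_a(\cdot-f_\rho(x))\|_{L^1}\lesssim\rho^{-k}$.
- For $r=\rho$, both functions are within $O(\delta^\beta)$ of $g$, and $\|\nabla^kg_{2\rho}\|\lesssim\delta^\beta\rho^{-k}$ for $k\ge1$. The same bound holds for $g_\rho$ at any $x_0$: subtract the constant $\psi(x_0,f_\rho(x_0))$ from $\psi$ and apply the Leibniz rule.

Also $|g-g_{r_0}|\lesssim r_0^\beta$. Telescoping gives $\|\mu K-\tilde\mu K\|_\beta\lesssim r_0^\beta+\mathcal D(\tilde\mu-\mu)$, whose mean is $\lesssim\Phi$.

**Step 4: the hashing error.** If $\alpha=\theta$, the trivial bound $O(\delta^\beta)$ is already $\lesssim\Phi$. Assume $\alpha<\theta$ and condition on the sample.

Fix a level $r=2^{-j}\in[r_0,1]$. Let $C$ range over latent cubes of side $r$, and let $Q$ range over data cubes of dyadic side $r'\le r$, where
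$$r'\asymp r^{1/\theta}\ \text{ if }r\ge\delta,\qquad r'=\rho\ \text{ if }\rho\le r<\delta,\qquad r'=r\ \text{ if }r<\rho .$$
On each $Q$, the map $Y$ takes values in a fixed set of $\lesssim(1\vee\delta/r)^\ell$ cubes $C$.

The values $Y(x)$ and $Y(y)$ are independent if $\|x-y\|>2r_0$. Suppose instead that $2r_i<\|x-y\|\le2r_{i-1}$. Then some variable $\vartheta_v$ of $U_{r_i}$ has weight 1 at $x$ and weight 0 at $y$. Given all the other variables, $Y(y)$ is fixed and $Y(x)$ has density $\lesssim(2^i/\delta)^\ell$. So the two values share a cube $C$ with probability $\lesssim2^{i\ell}(1\wedge r/\delta)^\ell$. By A2 and $s/\alpha>\ell$,
$$\sum_C\operatorname{Var}\mu(Q\cap Y^{-1}C)\lesssim\mu(Q)\Big(1\wedge\frac r\delta\Big)^\ell\sum_{i\ge1}2^{i\ell}r_{i-1}^s\lesssim\frac{\mu(Q)}n\Big(1\wedge\frac r\delta\Big)^\ell .$$

Apply Cauchy–Schwarz over $C$, and then over $Q$ using (1). This gives
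$$\mathbb E\Delta_j\big((\mu,Y_\sharp\mu),\mu K\big)\lesssim r_0^\beta+\sqrt{(r')^{-s}/n}.$$
Multiply by $r^\beta$ and sum over levels. The first two ranges of $r$ contribute $\lesssim r_0^\beta+\delta^\beta\sqrt{\rho^{-s}/n}$, and the third contributes $\lesssim r_0^\beta$. Lemma 6 with $2^{-J}=r_0$ completes the proof. ∎

## References

- Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.
- Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.
- Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*.
- Arora, S., Risteski, A. and Zhang, Y. (2018). Do GANs learn the distribution? Some theory and empirics. *ICLR*. See also arXiv:1711.02651.
- Badger, M. and Palmer, K. (2026). Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246.
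- Chakraborty, S. and Bartlett, P. L. (2024a). On the statistical properties of generative adversarial models for low intrinsic data dimension. arXiv:2401.15801.
- Chakraborty, S. and Bartlett, P. L. (2024b). A statistical analysis of Wasserstein autoencoders for intrinsically low-dimensional data. arXiv:2402.15710.
- Donahue, J., Krähenbühl, P. and Darrell, T. (2017). Adversarial feature learning. *ICLR*.
- Donahue, J. and Simonyan, K. (2019). Large scale adversarial representation learning. *NeurIPS*.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*
- Dumoulin, V. et al. (2017). Adversarially learned inference. *ICLR*.
- Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.
- Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y. and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. *JMLR*.
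- Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.
- Keleti, T., Máthé, A. and Zindulka, O. (2014). Hausdorff dimension of metric spaces and Lipschitz maps onto cubes. *IMRN*.
- Liu, S., Yang, Y., Huang, J., Jiao, Y. and Wang, Y. (2021). Non-asymptotic error bounds for bidirectional GANs. *NeurIPS*.
- Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.*
- Pope, P., Zhu, C., Abdelkader, A., Goldblum, M. and Goldstein, T. (2021). The intrinsic dimension of images and its impact on learning. *ICLR*.
- Rubenstein, P. K., Schölkopf, B. and Tolstikhin, I. (2018). On the latent space of Wasserstein auto-encoders. arXiv:1802.03761.
- Shchepin, E. V. (2010). On Hölder maps of cubes. *Math. Notes*.
- Singh, S. and Póczos, B. (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
- Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*.
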